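# CX Direction Matters: An Asymptotically Optimal RX-CX Ansatz on a Line

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu et al. showed that the RX-CX ansatz on a line of $n$ qubits has only $O(n^2)$ effective parameters at any depth, and that reordering its CX gates does not help. We ask what happens if every gate stays in place but some CX gates have their control and target exchanged. We prove that this removes almost all of the redundancy. For every $\varepsilon>0$ and all large $n$, there is a pattern of directions, with a period bounded independently of $n$, that yields at least $1-\varepsilon$ effective parameters per CX gate until the maximum $2^n-1$ is reached. As a consequence, every diagonal unitary has a nearest-neighbor circuit with $(1+o(1))2^n$ CX gates, CX depth $(2+o(1))2^n/n$ and total depth $(3+o(1))2^n/n$. All three constants are optimal for ancilla-free CX and RZ circuits, even with unrestricted connectivity. The same CX count is attainable on every connected coupling graph.

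## 1 Introduction

A hardware-efficient ansatz repeats a short block of rotations and fixed two-qubit gates. Two-qubit gates dominate its cost, so Wu et al. [1] proposed to compare architectures by the number of effective parameters per CX gate. Rotations that can be merged count as one effective parameter.

Their main negative example is the RX-CX ansatz on a line. They proved that it has at most $\lfloor(3n^2+1)/4\rfloor$ effective parameters, whatever the depth and the order of the CX gates. Their remedy is to add a second rotation axis.

The gate set alone does not explain this bound. RX and CX gates can support $2^n-1$ effective parameters, and each CX gate can contribute up to one. The loss could be due to the line, to the repetition of a short block, or to the fact that all the CX gates point the same way. The last of these is the easiest to change, which leads to our question:

> How efficient can the RX-CX ansatz become if one may only reverse some of its CX gates, periodically in time?

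We show that it can come arbitrarily close to one effective parameter per CX gate. The contributions are as follows.

1. We extend the quadratic bound of [1] to arbitrary directions, provided that all layers are identical.
2. We construct directions with period $O(\varepsilon^{-4}\log(1/\varepsilon))$ for which $L$ layers have at least $\min\{(1-\varepsilon)nL,\ 2^n-1\}$ effective parameters, whenever $L$ is a multiple of the period.
3. We determine the leading constants of the size and depth of diagonal unitaries over CX and RZ gates on a line. For size, we do so on every connected graph.

### 1.1 Related Work

The description of CX and RZ circuits by the parities on their wires is standard [2]. Yeung [3] used it to explain why parameters fuse in repeated blocks. Iwakiri and Kanno [4] used the finite order of the CX ladder to study universality.

Reaching $2^n-1$ effective parameters is equivalent to synthesizing all diagonal unitaries. With full connectivity, $2^n-2$ CX gates suffice [5]. The closest work to ours is that of Tułowiecki et al. [6], who obtained $\frac53 2^n+O(n^2)$ CX gates on a line. They also gave an almost optimal circuit on a ring when a suitable primitive trinomial of degree $n$ exists. Like them, we let the circuit act as multiplication in a finite field.

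Depth $O(2^n/n)$ is due to Sun et al. [7]. Yuan, Allcock and Zhang [8] obtained this order on a line, and size $O(2^n)$ on every connected graph. Xu et al. [9] tracked the leading constants. Their CX depth with full connectivity is asymptotically between $3.40\cdot2^n/n$ and $4.81\cdot 2^n/n$, and routing on a line adds to it.

Two further ideas are borrowed. Local realizations of a prescribed characteristic polynomial are known from cellular automata [10] and ring generators [11], and Proposition 3.4 is a variant with prescribed wire values. Placing a pattern in distinct cyclotomic classes, so that its multiples tile a field, is Wilson's method for difference families [12].

## 2 Preliminary

### 2.1 Ansatz Architecture

The wires are numbered $0,\dots,n-1$, and logarithms are to base 2. A *layer* consists of

- CX gates on the pairs $(0,1),(2,3),\dots$, then
- CX gates on the pairs $(1,2),(3,4),\dots$, then
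- an RX gate on every wire.

The ansatz is one RX gate on every wire followed by $L$ layers. It has $(n-1)L$ CX gates and depth $3L+1$.

Each CX gate may point either way. The ansatz has *period* $D$ if layers $t$ and $t+D$ have the same directions for all $t$. When all the gates point the same way, this is an ansatz with modified linear entanglement in the sense of [1]. The alternating ansatz of [1] has additional RX gates between the two half-layers, so our lower bounds hold for it too.

### 2.2 Parities and Effective Parameters

Conjugating every wire by a Hadamard gate turns RX into RZ and reverses each CX. We work in this basis from now on.

On an input $|x\rangle$, each wire carries a nonzero linear form in $x$, which we call its *value*. A gate $i\to j$ adds the value of wire $i$ to that of wire $j$. A rotation by $\theta$ on a wire with value $f$ contributes the phase $\exp(-i\theta(-1)^{f(x)}/2)$.

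Rotations with the same value therefore merge. The functions $(-1)^f$ are linearly independent, so there is no other redundancy. The number $K(L)$ of effective parameters is thus the number of distinct values at the RZ gates. It is also the dimension of the family of unitaries, and

$$K(L)\le\min\{n+(n-1)L,\ 2^n-1\}.\tag{1}$$

We may relabel the initial values by any basis of any $n$-dimensional vector space over $\mathbb F_2$. This does not change $K(L)$.

## 3 Expressive Power Analysis

### 3.1 Direction of the CX Gates

Reversing gates does not help if all the layers are the same.

**Proposition 3.1 (Period one).** *For any directions with period 1, $K(L)\le\lfloor(3n^2+1)/4\rfloor$.*

*Proof.* An oriented path is acyclic, so we can renumber the wires $1,\dots,n$ in such a way that every gate points to a higher number. The matrix $E$ of a layer is then lower unitriangular, and row $i$ of $(E-I)^a$ vanishes for $a\ge i$. Since $E^{2^j}-I=(E-I)^{2^j}$, wire $i$ takes at most $2^{\lceil\log i\rceil}$ values at the ends of layers. The sum of these numbers is at most the stated bound [1, proof of Proposition 3.2]. ∎

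Once the directions may vary in time, they can program any local linear map, although no gate may be omitted.

**Proposition 3.2 (Programming by directions).** *Let $n\ge3$. A product of invertible linear maps on disjoint intervals of at most $u$ wires can be implemented by the CX gates of $O(u)$ layers.*

*Proof.* See Appendix A.1.

### 3.2 A Block with Few Repeated Values

We have no control over the values that occur while such a map is being implemented. Almost all of our effective parameters will instead come from *ladder layers*, in which every gate is $i\to i+1$. Ladder layers alone soon repeat their values, so we occasionally stir the wires.

For an integer $s$, put

$$b=2\lceil5\log s\rceil,\qquad T=sb,\qquad w=s^2b,\qquad m_0=(1-3/s)Tw.\tag{2}$$

Let $\mathcal P_d$ be the space of polynomials in $\mathbb F_2[z]$ of degree less than $d$. Call a family of polynomials *separated* if each member has an irreducible factor of degree at least 2 that divides it exactly once and divides no other member.

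**Proposition 3.3 (Stirred ladder).** *Let $s$ be sufficiently large, let $1\le r\le2s^3$, and put $m=rm_0$. There are matrices $G_1,\dots,G_r\in GL_w(\mathbb F_2)$ and a linear map $\varphi:\mathcal P_w\to\mathcal P_b$ with the following properties.*

1. *The matrices $G_2,\dots,G_r$ are block diagonal with blocks of size $b$.*
2. *Start $w$ wires with the values $1,z,\dots,z^{w-1}$. For $p=1,\dots,r$, apply $G_p$ and then $T$ ladder layers. The values at the ends of the ladder layers include a separated family $h_0,\dots,h_{m-1}$ with $\varphi(h_i)\ne0$ for all $i$.*

*Proof.* See Appendix A.2.

### 3.3 Repetition of the Block

Each period must also move every wire to a new value. The next proposition does this locally, and it gives successive cells prescribed multipliers.

**Proposition 3.4 (Local multiplication).** *Let $F=\mathbb F_2(\zeta)$ have degree $\nu\ge2$, let $u\ge1$, and let $\eta_0,\eta_1,\dots\in\{0,1\}$. Divide $\nu$ wires into cells $0,\dots,I$. Each cell $j<I$ has one hub wire and $u$ interior wires, and the last cell has between $1$ and $u+1$ wires. The wires can be labeled by a basis of $F$ so that the following hold.*

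1. *The interior wires of cell $j<I$ hold $\gamma_j,\gamma_j\zeta,\dots,\gamma_j\zeta^{u-1}$, where $\gamma_j\in(1+\zeta)^{\eta_0+\dots+\eta_{j-1}}\langle\zeta\rangle$.*
2. *Two rounds of invertible linear maps multiply the value of every wire by $\zeta$. The first round acts separately on the pairs of cells $(0,1),(2,3),\dots$, and the second on $(1,2),(3,4),\dots$. An unpaired cell is treated by itself.*

*Proof.* See Appendix A.3.

Under repetition, each position in the block runs through an orbit of multiplication by $\zeta$. We want different positions to lie in different orbits. For a separated family, the orbits can be prescribed.

**Proposition 3.5 (Prescribed orbits).** *Let $\nu$ exceed an absolute constant, let $F=\mathbb F_{2^\nu}$, and let $\operatorname{ind}:F^*\to\mathbb Z_M$ be a surjective homomorphism. Let $h_0,\dots,h_{m-1}\in\mathcal P_w$ be a separated family, possibly empty, and suppose that*

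$$M^{m+2}(mw+2)\le2^{\nu/4}.$$

*For any $a_0,\dots,a_{m-1}\in\mathbb Z_M$, there is a generator $\zeta$ of $\ker(\operatorname{ind})$ such that $F=\mathbb F_2(\zeta)$, $\operatorname{ind}(1+\zeta)=1$, and $\operatorname{ind}h_i(\zeta)=a_i$ for all $i$.*

*Proof.* See Appendix A.4.

### 3.4 An Asymptotically Optimal Ansatz

If $2^n-1$ had a divisor of the right size, one field would suffice. Its cyclotomic classes would be the orbits, and almost every position in the block would receive its own class. But $2^n-1$ may be prime, so we interleave two fields whose degrees add up to $n$.

**Theorem 3.1 (Efficiency of the RX-CX ansatz).** *There are absolute constants $n_0$ and $C$ such that the following holds for $n\ge n_0$ and $n^{-1/7}\le\varepsilon\le\frac12$. The CX directions can be chosen with period $D\le C\varepsilon^{-4}\log(1/\varepsilon)$ so that, for every multiple $L$ of $D$,*

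$$K(L)\ \ge\ \min\{(1-\varepsilon)nL,\ 2^n-1\}.$$

*Proof.* See Appendix A.5.

This matches (1) up to the factor $1-\varepsilon$. For fixed $\varepsilon$, the ansatz repeats a single block whose depth is bounded independently of $n$.

In the corollaries, circuits consist of CX and RZ gates, have no ancillas, and implement their target exactly up to a global phase.

**Corollary 3.1 (Diagonal unitaries on a line).** *Every diagonal unitary on a line of $n$ qubits has a circuit with at most*

$$(1+\delta)2^n\ \text{CX gates},\qquad \text{CX depth }(2+\delta)\frac{2^n}{n},\qquad\text{total depth }(3+\delta)\frac{2^n}{n},$$

*where $\delta=O(n^{-1/7})$. Even with full connectivity, almost every diagonal unitary needs at least $2^n-n-1$ CX gates, CX depth $2(2^n-1)/n-2$, and total depth $3(2^n-1)/n-2$.*

**Corollary 3.2 (Arbitrary connectivity).** *On every connected coupling graph with $n$ vertices, every diagonal unitary has a circuit with $(1+o(1))2^n$ CX gates. The error term is uniform over the graphs.*

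*Proof.* See Appendix A.6 for both corollaries.

## 4 Evaluation

The table compares our bounds for diagonal unitaries with the best earlier ones known to us, omitting lower-order terms. All entries are proved bounds, and we report no numerical experiments.

| Cost | Connectivity | Earlier | This paper | Lower bound |
|---|---|---|---|---|
| CX count | line | $\frac53\cdot2^n$ [6] | $2^n$ | $2^n$ |
| CX count | any connected graph | $O(2^n)$ [8] | $2^n$ | $2^n$ |
| CX depth | full | $3.40$ to $4.81$ times $2^n/n$ [9] | $2\cdot2^n/n$ | $2\cdot2^n/n$ |
| CX depth | line | $O(2^n/n)$ [8, 9] | $2\cdot2^n/n$ | $2\cdot2^n/n$ |
| Total depth | line | $O(2^n/n)$ [8, 9] | $3\cdot2^n/n$ | $3\cdot2^n/n$ |

**Effect of connectivity:** To leading order, a line is as good as the complete graph in all three measures. For the CX count, so is every connected graph.

**Effect of repetition:** Repeating a block of bounded depth costs at most a factor of about $1+\varepsilon$. Repeating a single layer leaves only quadratically many effective parameters.

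## 5 Discussion

The RX-CX ansatz always consists of commuting rotations followed by a fixed linear map, so it is not universal. Theorem 3.1 concerns the best efficiency possible with this gate set. Three questions remain.

**Small devices:** Our proof is an existence proof, and $n_0$ is large. It does not improve on [6] at practical sizes. Explicit patterns for small $n$ would be useful.

**Shortest period:** We do not know whether a single fixed period can give efficiency tending to 1 as $n\to\infty$.

**Other rotations:** The lower bounds apply to CX and RZ circuits. We make no optimality claim when other single-qubit gates are allowed.

## 6 Conclusion

The quadratic ceiling of the RX-CX ansatz comes from keeping the same CX directions in every layer. Varying them with a bounded period gives all $2^n-1$ effective parameters at nearly one per CX gate. The same construction determines the leading-order cost of diagonal unitaries over CX and RZ gates.

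## A Proofs of the Results in Section 3

We use three known facts.

- **Linear maps on a line [13].** Every element of $GL_u(\mathbb F_2)$ has a nearest-neighbor CX circuit of depth at most $5u$.
- **Weil's bound [14, Theorem 5.41].** Let $\chi$ be a multiplicative character of $\mathbb F_Q$ of order $e>1$. Let $f$ be a monic nonconstant polynomial with $d$ distinct roots in its splitting field, and suppose that $f$ is not an $e$-th power. Then $|\sum_{x\in\mathbb F_Q}\chi(f(x))|\le(d-1)\sqrt Q$.
- **The divisor bound.** If $\omega(N)$ is the number of distinct prime factors of $N$, then $2^{\omega(N)}=N^{o(1)}$.

### A.1 Proposition 3.2: Direction of the CX Gates

By [13], it suffices to implement any nearest-neighbor CX circuit of depth one in $O(1)$ layers.

Let $A$ and $B$ be the two half-layers in which every gate points from an even wire to an odd wire. They are commuting involutions. Let $A'$ and $B'$ be obtained from them by reversing some gates.

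In time order, the sequence $A',B,A,B$ has the same effect as $A',A$. Likewise, $A,B,A,B'$ has the same effect as $B,B'$. Two opposite CX gates on the pair $(i,i+1)$ give an element $\rho_i\in GL_2(\mathbb F_2)$ of order 3, whereas two equal gates cancel. Hence two layers implement the product of the $\rho_i$ over any set of indices of the same parity.

On three consecutive wires, $\rho_i$ and $\rho_{i+1}$ generate the same group as

$$X=\begin{pmatrix}0&1&0\\1&1&0\\0&0&1\end{pmatrix},\qquad Y=\begin{pmatrix}1&0&0\\0&0&1\\0&1&1\end{pmatrix}.$$

The proper nonzero invariant subspaces of $X$ are $\langle e_1,e_2\rangle$ and $\langle e_3\rangle$. Those of $Y$ are $\langle e_1\rangle$ and $\langle e_2,e_3\rangle$. Thus $X$ and $Y$ have none in common. Moreover, $XY$ has order 4. Every maximal subgroup of $GL_3(\mathbb F_2)$ either stabilizes a proper nonzero subspace or has order 21, so $X$ and $Y$ generate $GL_3(\mathbb F_2)$.

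Every CX gate is therefore a word of bounded length in the two $\rho$'s of a triple of wires containing it. Split the gates of a depth-one circuit by their position modulo 4. Within each class the triples are disjoint, so the words can run in parallel, at a cost of at most four layers per letter. ∎

### A.2 Proposition 3.3: A Block with Few Repeated Values

**Lemma A.1.** *Start $w$ wires with independent values $x_0,\dots,x_{w-1}$. The values of wire $i$ after $t$ ladder layers, for $2T\le i<w$ and $1\le t\le T$, are pairwise distinct.*

*Proof.* The highest variable in such a value is $x_i$. We claim that, for $t\ge1$, the lowest one has index $i-2t+(i\bmod2)$ whenever this number is nonnegative. In layer $t$, an odd wire $i$ receives the value that wire $i-1$ had after layer $t-1$. An even wire $i$ receives the value that wire $i-1$ has after layer $t$. By induction, the added value has the claimed lowest index, which is strictly below the previous lowest index on wire $i$. So the value determines both $i$ and $t$. ∎

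*Proof of Proposition 3.3.* Choose $G_1$, all the diagonal blocks of $G_2,\dots,G_r$, and $\varphi$ independently and uniformly at random. Call $G_p$ together with the following $T$ layers *phase $p$*. The *candidates* are the values at the positions of Lemma A.1 in all $r$ phases. Their number is

$$\kappa=(1-2/s)\,rTw\le s^7$$

for large $s$, while $2^b\ge s^{10}$.

Fix a candidate $h$. We call it *bad* if one of the following five events occurs.

*(a) It equals another candidate.* Candidates in the same phase are distinct by Lemma A.1. For candidates in phases $p<p'$, condition on $G_1,\dots,G_{p'-1}$. In the basis held by the wires just before $G_{p'}$, the later candidate has coefficient row $\lambda G_{p'}$, for a fixed $\lambda\neq0$. In at least one block, this row is uniform on the $2^b-1$ nonzero rows. So (a) has probability at most $\kappa/(2^b-1)$.

For the next three events, condition on $G_2,\dots,G_r$. Because $G_1$ is uniform, $h$ is uniform on $\mathcal P_w\setminus\{0\}$. If $h'$ is a candidate with a different coefficient row, then $(h,h')$ is a uniform pair of distinct nonzero elements. Hence a fixed polynomial of degree $d$ divides $h$ with probability at most $2^{-d}$, and it divides both with probability at most $4^{-d}$. Recall also that there are at most $2^d/d$ irreducible polynomials of degree $d$.

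*(b) It has no irreducible factor of degree greater than $b$.* Counted with multiplicity, the irreducible factors of degree at most $b$ have expected total degree at most

$$\sum_{d\le b}2^d\sum_{e\ge1}2^{-de}\le2b.$$

We have $\deg h<w/2$ with probability at most $2^{-w/2}$. By Markov's inequality, (b) has probability at most $2^{-w/2}+4b/w=2^{-w/2}+4/s^2$.

*(c) It is divisible by the square of an irreducible of degree greater than $b$.* This has probability at most $\sum_{d>b}2^d4^{-d}=2^{-b}$.

*(d) It shares an irreducible factor of degree greater than $b$ with a candidate $h'\ne h$.* By the same sum, this has probability at most $\kappa2^{-b}$.

*(e) It satisfies $\varphi(h)=0$.* This has probability $2^{-b}$.

For large $s$, these probabilities add up to at most $1/s$. Some outcome therefore has at least $(1-1/s)\kappa\ge rm_0$ candidates that are not bad. These form a separated family on which $\varphi$ does not vanish. ∎

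### A.3 Proposition 3.4: Local Multiplication

Write $\nu=I(u+1)+e$ with $1\le e\le u+1$. Define

$$g_0=1,\qquad g_{j+1}=z^u(z+\eta_j)\,g_j .$$

For $1\le a\le u+1$, the polynomial $z^ag_j$ has degree $j(u+1)+a$ and vanishes at 0. Each positive degree occurs exactly once. The minimal polynomial $P$ of $\zeta$ has constant term 1, so it can be written as

$$P=1+\sum_{j=0}^{I}c_jg_j,\qquad c_j\in\operatorname{span}(z,\dots,z^{u+1}),\qquad\deg c_I=e.$$

Put $S_j=1+\sum_{i<j}c_ig_i$. From now on, all polynomials are evaluated at $\zeta$.

For $j<I$, define an invertible linear map $C_j$ on cell $j$ and the hub of cell $j+1$ such that

$$(S_j;\ \zeta g_j,\dots,\zeta^ug_j;\ g_{j+1})\ \longmapsto\ (\zeta g_j;\ \zeta^2g_j,\dots,\zeta^{u+1}g_j;\ S_{j+1}).$$

It consists of three operations. First add $\eta_j\zeta^ug_j$ to the last wire, which then holds $\zeta^{u+1}g_j$. Next add $c_jg_j$, a sum of values of the other wires, to the first wire. Finally shift the wires cyclically.

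In the last cell, regard the first wire as the hub. Since $P(\zeta)=0$, we have $S_I=c_Ig_I$. Removing the lower terms of $c_Ig_I$ from the hub and shifting cyclically gives an invertible map $C_I$ with

$$(S_I;\ \zeta g_I,\dots,\zeta^{e-1}g_I)\ \longmapsto\ (\zeta g_I;\ \zeta^2g_I,\dots,\zeta^eg_I).$$

These formulas remain valid when all the entries are multiplied by a common element of $F$.

Let $\tau_j=-\lfloor j/2\rfloor$. Give the $a$-th non-hub wire of cell $j$ the value $\zeta^{\tau_j+a}g_j$, for $a\ge1$. Give its hub the value $\zeta^{\tau_j}S_j$ if $j$ is even, and $\zeta^{\tau_j}g_j$ if $j$ is odd. Part 1 then holds with $\gamma_j=\zeta^{\tau_j+1}g_j$.

Apply the $C_j$ with $j$ even. For even $j$ we have $\tau_{j+1}=\tau_j$, so the inputs have the required form. Afterwards, each even hub $j$ holds $\zeta^{\tau_j+1}g_j$, and each odd hub $j$ holds $\zeta^{\tau_j}S_j$.

Now apply the $C_j$ with $j$ odd. For odd $j$ we have $\tau_{j+1}+1=\tau_j$, so the inputs again have the required form. Afterwards, each odd hub $j$ holds $\zeta^{\tau_j+1}g_j$, and each even hub $j>0$ holds $\zeta^{\tau_j+1}S_j$. Hub 0 holds $\zeta g_0=\zeta S_0$.

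Every non-hub wire has been multiplied by $\zeta$ exactly once, and we have just seen that the hubs have too. This proves part 2.

The span of the initial values therefore contains $S_0=1$ and is closed under multiplication by $\zeta$. It equals $F$, so the $\nu$ values form a basis. ∎

### A.4 Proposition 3.5: Prescribed Orbits

Put $Q=2^\nu$, $N=(Q-1)/M$ and $\Delta=mw+2$. Let $U$ be the set of $x\in F$ with $x(1+x)\prod_ih_i(x)\ne0$. It omits at most $\Delta$ points.

For $d\mid N$, let $A_d$ count the $x\in U$ that are $Md$-th powers and satisfy $\operatorname{ind}(1+x)=1$ and $\operatorname{ind}h_i(x)=a_i$ for all $i$. By orthogonality, $A_d$ is an average of $dM^{m+2}$ character sums, each multiplied by a root of unity. Fix a character $\chi$ of order $Q-1$. Each sum has the form

$$\sum_{x\in U}\chi(f(x)),\qquad f=z^e(1+z)^{e'}\prod_ih_i^{e_i},\qquad0\le e,e',e_i\le Q-2.$$

Exactly one sum has all exponents zero, and it contributes $|U|/(dM^{m+2})$.

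In every other sum, $f$ has a root whose multiplicity lies between 1 and $Q-2$. If some $e_i\ne0$, take a root of the irreducible factor that belongs to $h_i$ alone. Otherwise take 0 or 1. So $f$ is not a $(Q-1)$-th power, and Weil's bound shows that the sum has modulus at most $(\Delta-1)\sqrt Q+\Delta$. Therefore

$$\Big|A_d-\frac{Q}{dM^{m+2}}\Big|\le2\Delta\sqrt Q .$$

The kernel of $\operatorname{ind}$ is the group of $M$-th powers. By inclusion–exclusion, the number of its generators that meet all the conditions is

$$\sum_{d\mid N}\mu(d)A_d\ \ge\ 2^{-\omega(N)}\frac{Q}{M^{m+2}}-2^{\omega(N)+1}\Delta\sqrt Q .$$

This is positive for large $Q$, because $\Delta M^{m+2}\le Q^{1/4}$ and $2^{\omega(N)}\le Q^{o(1)}$. Any such generator has order $N>\sqrt Q$, so it lies in no proper subfield. ∎

### A.5 Theorem 3.1: Efficiency of the RX-CX Ansatz

Let $s=\lceil C_1/\varepsilon\rceil$ for a large absolute constant $C_1$, and define $b,T,w,m_0$ by (2). We take $n_0$ large in terms of $C_1$. The constants in all $O(1/s)$ terms below are independent of $C_1$.

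**Sizes.** Put

$$\ell=\lceil\log s\rceil,\quad M'=2^\ell-1,\quad W=w+b+2,\quad R=\Big\lfloor\frac{n-\sqrt n}{2^\ell W}\Big\rfloor,\quad J=2^\ell R.$$

Since $s=O(n^{1/7})$, we have $2^\ell W\le\sqrt n$. Hence

$$(1-1/s)\,n\ \le\ n-2\sqrt n\ \le\ JW\ \le\ n-\sqrt n.\tag{3}$$

Let $k$ be the least positive integer with $k\equiv n\pmod\ell$ and $2^k-1\ge s^2Rm_0$. Put

$$M=2^k-1,\qquad r=\lceil M/(Rm_0)\rceil,\qquad m=rm_0.$$

By minimality, $M<2^\ell s^2Rm_0\le n^2$. It follows that

$$s^2\le r\le2s^3,\qquad M\le Rm\le(1+s^{-2})M.\tag{4}$$

**The two fields.** We claim that there is an integer $t$ with

$$t\equiv1\pmod\ell,\qquad\gcd(t,nM)=1,\qquad J(w+1)<kt<n-J(b+1).$$

Write $t=1+\ell y$. By (3), the last condition allows at least $\sqrt n/(k\ell)-1=n^{1/2-o(1)}$ consecutive values of $y$. Each prime factor of $nM$ excludes at most one residue class of $y$. By inclusion–exclusion, at least

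$$n^{1/2-o(1)}\,2^{-\omega(nM)}-2^{\omega(nM)}$$

values remain. This is positive by the divisor bound, since $nM\le n^3$.

Put $\nu=kt$, $\nu'=n-\nu$, $F=\mathbb F_{2^\nu}$ and $F'=\mathbb F_{2^{\nu'}}$. Since $k\mid\nu$ and $\ell\mid\nu'$, the numbers

$$N=\frac{2^\nu-1}{M},\qquad N'=\frac{2^{\nu'}-1}{M'}$$

are integers.

They are also coprime. Indeed, $\gcd(\nu,\nu')=\gcd(k,n)$ divides $k$, so $\gcd(2^\nu-1,2^{\nu'}-1)$ divides $M$. On the other hand, $N=\sum_{i<t}2^{ki}\equiv t\pmod M$ is coprime to $M$.

**The multiplier.** Take $G_p$, $\varphi$ and $h_i$ from Proposition 3.3. Fix surjective homomorphisms $\operatorname{ind}:F^*\to\mathbb Z_M$ and $\operatorname{ind}':F'^*\to\mathbb Z_{M'}$.

We have $\nu\ge n/2$ and $\nu'\ge\sqrt n$. Also $m\le2s^6b^2$ and $k=O(\log n)$, so

$$\log\big(M^{m+2}(mw+2)\big)=O(n^{6/7}\log^3n).$$

Proposition 3.5 therefore applies to $F$. It also applies to $F'$ with the empty family. It gives generators $\zeta$ and $\zeta'$ of the two kernels, of degrees $\nu$ and $\nu'$, such that

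$$\operatorname{ind}(1+\zeta)=1,\qquad\operatorname{ind}h_i(\zeta)=iR,\qquad\operatorname{ind}'(1+\zeta')=1.$$

Let $V=F\times F'$ and $\xi=(\zeta,\zeta')$. Because $N$ and $N'$ are coprime, $\xi$ has order $NN'$ and generates the product of the two kernels.

Set $\operatorname{ind}0=\operatorname{ind}'0=\infty$. The orbit of $(x,y)\in V$ under multiplication by $\xi$ is then determined by its *type* $(\operatorname{ind}x,\operatorname{ind}'y)$. Each of the $MM'$ types with both entries finite corresponds to an orbit of size $NN'$. No orbit is larger.

**Layout.** Apply Proposition 3.4 twice:

- to $F$, with $u=w$ and with $\eta_j=1$ exactly when $2^\ell\mid j+1$;
- to $F'$, with $u=b$ and with all $\eta_j=1$.

Regard the resulting values as elements $(x,0)$ and $(0,y)$ of $V$. Together they form a basis. By the choice of $t$, both systems have at least $J$ cells before their last one. Their multipliers satisfy

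$$\operatorname{ind}\gamma_j=\lfloor j/2^\ell\rfloor,\qquad\operatorname{ind}'\gamma'_j=j\qquad(0\le j<J).$$

Let *segment* $j$ consist of cell $j$ of each system that has such a cell. Place the segments consecutively on the line. Each has at most $W$ wires, and the first $J$ have exactly $W$.

In each segment $j<J$, put the $w$ interior wires of the $F$-cell first, in their order. Call them an *active interval*, and call all other wires *inactive*. Since $W$ is even, every active interval starts at an even position.

**One period.** Write each $j<J$ as $j=2^\ell a+c$, with $0\le a<R$ and $0\le c\le M'$. Define a linear map $\Lambda_j:\mathcal P_w\to V$ by

$$\Lambda_j(h)=\begin{cases}\big(\gamma_jh(\zeta),\ \gamma'_j\,\varphi(h)(\zeta')\big),&c<M',\\ \big(\gamma_jh(\zeta),\ 0\big),&c=M'.\end{cases}$$

A period has four steps. All local linear maps in it are implemented by Proposition 3.2.

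*Step 1.* In each segment $j<J$, add suitable interior values of the $F'$-cell to the active wires, so that active wire $i$ holds $\Lambda_j(z^i)$. Then apply $G_1$ to the active interval. This takes $O(W)$ layers.

*Step 2.* Run the rest of the circuit of Proposition 3.3 on all active intervals at once. Each $G_p$ with $p\ge2$ takes $O(b)$ layers. During the ladder layers, direct the gates outside the active intervals as follows:

- A gate between an active and an inactive wire points to the inactive wire.
- A gate between two inactive wires points from the even wire to the odd wire.

Nothing flows into an active interval. Hence the values $\Lambda_j(h_i)$, for all $j<J$ and $i<m$, occur at the ends of layers, where there are rotations.

*Step 3.* Undo Step 2 and then Step 1. We check that this takes $O(W)$ layers.

The gates between inactive wires commute with each other, and each is applied an even number $T$ of times in a phase. So an inactive wire ends the phase with its starting value plus a combination of starting values of active wires. A directed path leaving an active interval reaches at most two inactive wires.

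The linear map of each phase, and hence of Step 2, therefore acts separately on the active intervals enlarged by two wires on each side. These enlarged intervals are disjoint, since $b+2\ge4$. Proposition 3.2 applies to the inverse map. Step 1 acts separately on the segments, so it can be undone in the same way.

*Step 4.* Apply the two rounds of Proposition 3.4 to both systems. Each round acts on disjoint intervals of at most $2W$ wires, so this takes $O(W)$ layers.

Since $b=T/s$ and $r\ge s^2$, the period has length

$$D=rT+O(rb+W)=(1+O(1/s))\,rT=O(s^4\log s).\tag{5}$$

Its net effect is to multiply the value of every wire by $\xi$. By linearity, the values in period $p+1$ are $\xi^p$ times those in the first period.

**Every nonzero type occurs.** We have $\operatorname{ind}(\gamma_jh_i(\zeta))=a+iR$. For $0\le a<R$ and $0\le i<m$, these numbers cover $\mathbb Z_M$ by (4). Fix such a pair $(a,i)$.

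The polynomial $\varphi(h_i)$ is nonzero and has degree less than $b<\nu'$, so it does not vanish at $\zeta'$. As $c$ runs through $0,\dots,M'-1$, the second index of $\Lambda_j(h_i)$ is

$$2^\ell a+c+\operatorname{ind}'\big(\varphi(h_i)(\zeta')\big),$$

which runs through all of $\mathbb Z_{M'}$. For $c=M'$, the second index is $\infty$.

Finally, the values $(0,\gamma'_j)$ with $j<M'$ are present at the rotations preceding the period. They supply the types with first entry $\infty$. Thus the first period meets every nonzero orbit at a rotation.

**Counting.** After $p\ge NN'$ periods, every nonzero element of $V$ has occurred. After $p<NN'$ periods, at least $pMM'$ distinct elements have occurred. By (3), (4) and (5),

$$MM'\ \ge\ \frac{Rm\,(2^\ell-1)}{1+s^{-2}}\ \ge\ (1-O(1/s))\,Jw\,rT\ \ge\ (1-O(1/s))\,nD .$$

For large $C_1$, the last expression is at least $(1-\varepsilon)nD$. Hence $K(pD)\ge\min\{(1-\varepsilon)npD,\ 2^n-1\}$. The bound on $D$ follows from (5). ∎

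### A.6 Corollaries 3.1 and 3.2: Diagonal Unitaries

The phase function of a diagonal unitary is a real combination of a constant and the functions $(-1)^f$ with $f\neq0$. It therefore suffices to find a CX circuit in which every nonzero value occurs and whose net linear map is the identity.

*Proof of Corollary 3.1.* Apply Theorem 3.1 with $\varepsilon=n^{-1/7}$. Let $L$ be the least multiple of $D$ with $(1-\varepsilon)nL\ge2^n$. Then $K(L)=2^n-1$ and $L=(1+O(n^{-1/7}))2^n/n$. Undo the final linear map in depth $O(n)$ using [13]. The circuit has $(n-1)L+O(n^2)$ CX gates, CX depth $2L+O(n)$, and total depth $3L+O(n)$.

For the lower bounds we use the usual dimension count. A fixed arrangement of gates with fewer than $2^n-1$ distinct values at its rotations realizes a null set of diagonal unitaries, and there are only countably many arrangements. So almost every target needs $2^n-1$ rotations on distinct values. This requires at least $2^n-n-1$ CX gates. Each time step has $n$ wires available, of which a CX gate occupies two and a rotation occupies one. The depth bounds follow. ∎

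*Proof of Corollary 3.2.* Let $u=\lfloor\log n/\log\log n\rfloor$, so that $u^u\le n$. A connected graph with maximum degree at most $u-2$ and no path on $u$ vertices has fewer than $u^u$ vertices. Hence our graph contains a subgraph $H$ on $u$ vertices that is a path or a star.

On $H$, all nonzero combinations of the $u$ initial values can be visited with $c_H=(1+o(1))2^u$ CX gates. For a path this is Corollary 3.1. For a star, swap each variable to the center in turn and run a Gray code over the variables not yet used. This takes at most $2^u+3u$ gates.

Order the vertices so that $H$ comes first and every initial segment is connected. An invertible linear map on the first $j$ wires then costs $O(j^3)$ gates, by Gaussian elimination with each operation routed along a path.

Consider the first $\nu\ge2u$ wires. Let $X$ be the span of the values $x_1,\dots,x_u$ on $H$, and let $Y$ be the span of the other $\nu-u$ values. We will visit every $x+y$ with $x\in X\setminus\{0\}$ and $y\in Y$.

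Split the $\nu-u$ wires into consecutive groups with sizes in $[u,2u)$, giving $Y=\bigoplus_aY_a$. Identify each $Y_a$ with a finite field, and fix linear injections $\iota_a:X\to Y_a$. For $y=(y_a)\in Y$, define

$$\Phi_y(x)=\sum_ay_a\,\iota_a(x).$$

This expression is bilinear in $x$ and $y$. For each $x\ne0$, the map $y\mapsto\Phi_y(x)$ is a bijection of $Y$.

If the wires of $H$ hold $x_i+\Phi_y(x_i)$, then the circuit on $H$ visits $x+\Phi_y(x)$ for every $x\ne0$. Running it once for each $y$ therefore visits all the required values. After each run, restore the wires of $H$ with $O(u^3)$ gates.

Enumerate $y$ in reflected Gray code order, so that its $j$-th coordinate changes $2^{\nu-u-j}$ times. Such a change is a linear map on at most the first $j+3u$ wires. The total cost is at most

$$2^{\nu-u}\Big(c_H+O(u^3)+\sum_{j\ge1}2^{-j}\,O\big((j+u)^3\big)\Big)=2^{\nu-u}\big(c_H+O(u^3)\big).$$

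Start with $\nu=n$. After each stage, use $O(n^3)$ gates to move a basis of $Y$ to the first $\nu-u$ wires, and repeat with $\nu-u$ in place of $\nu$. When fewer than $2u$ wires remain, visit their values one at a time. Finally, restore the identity map. The number of CX gates is at most

$$\frac{2^n}{2^u-1}\big(c_H+O(u^3)\big)+O(n^4+u^34^u)=(1+o(1))\,2^n.\qquad∎$$
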